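# Locating p-Centers Beyond Trees: Dichotomies for Duality and for Approximation

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper asks how far the min-max theorem and the polynomial algorithm for p-centers on a tree extend to other networks. For the min-max theorem we give an answer in every geodesic space. For the algorithm we give one in every family of graphs whose cycles can be filled with polynomial area, assuming NP ⊄ P/poly. In both cases the boundary is Gromov hyperbolicity.

By a *network* we mean a geodesic metric space $X$, such as a connected graph whose edges are unit segments. The *width* of a geodesic triangle is the least $\Delta$ such that each side lies within distance $\Delta$ of the union of the other two. Let $\delta(X)$ be the supremum of all widths. Then $\delta(X)=0$ exactly when $X$ is a tree (an $\mathbb R$-tree), and $X$ is called *hyperbolic* when $\delta(X)<\infty$.

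Let $D\subset X$ be a finite set of more than $p$ demand points. Write $r_p(D)$ for the infimum of the radii at which $p$ balls of $X$ cover $D$. Write $d_{p+1}(D)$ for the largest separation attained by $p+1$ points of $D$. In every network
$$d_{p+1}\le 2r_p\le 2d_{p+1}.$$
The second inequality underlies the 2-approximations of [10, 12], whose factor is optimal for general networks unless P = NP [13].

Chandrasekaran and Tamir [2], following Shier [16], proved that $2r_p=d_{p+1}$ on a tree. They also solved the weighted problem on a tree, with a prescribed finite set of supply points, in polynomial time. Chepoi and Estellon [4] extended the equality to hyperbolic networks with an additive error $O(\delta)$, and faster algorithms appear in [6]. We prove two converses.

**I. Duality, in an arbitrary network.** If $X$ is not a tree, then for every $p\ge2$
$$\sup_D\frac{2r_p(D)}{d_{p+1}(D)}\ \ge\ 2-\frac{8}{2p+3}.$$
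So the worst ratio over all $p$ is either 1 or 2. If $X$ is not hyperbolic, the same holds at arbitrarily large scales. The worst additive gap lies between two constant multiples of $\delta(X)$. With prescribed supply points the two possible ratios are 1 and 3.

**II. Approximation, under polynomial filling.** Take a family of graphs with polynomial filling, as defined in Section 5, and let an instance be given by the distances between its demand points. If $\delta$ is bounded on the family, $r_p$ can be estimated within an additive constant in polynomial time. Otherwise no polynomial algorithm attains a factor below $5/4$, even with an additive constant allowed, unless NP ⊆ P/poly. For dispersion the corresponding factor is $4/3$.

In particular, assuming NP ⊄ P/poly, a finitely presented group with polynomial Dehn function is hyperbolic if and only if p-centers in its Cayley graph can be approximated within an additive constant.

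Hyperbolicity has been characterized by intersections of two balls by Chatterji and Niblo [3] and by Wenger [18]. The line integral in Section 2 is the one Wenger uses to recognize trees. Cutting an extremal loop along a chord is a familiar device from isoperimetric inequalities [11].

Hume and Mackay [14] found long 18-biLipschitz cycles in every non-hyperbolic graph, and showed that fillings of such cycles have no small separators. The sharp ratio in I needs loops whose local distortion tends to 1. Our reduction lays out a subdivided planar graph, as Feder and Greene [7] did in the plane. Here no plane is available, and the layout must be extracted from a filling.

Section 2 constructs almost straight polygons in every network that is not a tree. Section 3 treats the general model of [2], and Section 4 the case in which centers may lie anywhere. Section 5 proves the complexity dichotomy, and Section 6 treats mutually obnoxious facilities.

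## 2. Loops and Almost Straight Polygons

We first replace a wide triangle by a short detour.

**Lemma 2.1.** *Suppose $X$ has a triangle of width $\Delta>0$. Then there are a geodesic $[a,b]$, a point $m$ on it at distance at least $\Delta$ from both ends, and a path from $b$ to $a$ that avoids the open ball $B(m,\Delta)$. Together they form a loop of length at most $30\Delta$.*

*Proof.* Name the triangle $xyz$ so that some $m\in[x,y]$ is at distance exactly $\Delta$ from $[x,z]\cup[y,z]$. From $m$ move along $[x,y]$ in both directions, stopping after $2\Delta$ or at a corner. This gives $a$ and $b$.

Join each of $a,b$ to a nearest point of $[x,z]\cup[y,z]$. These two geodesics have length at most $\Delta$ and avoid $B(m,\Delta)$. Their far ends are within $3\Delta$ of $m$. It remains to connect those ends outside the ball by a path of length at most $24\Delta$.

If they lie on one side, follow that side. Otherwise call them $p_1\in[x,z]$ and $p_2\in[y,z]$. If $d(p_1,z)\le8\Delta$, go through $z$, using length at most $22\Delta$.

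In the remaining case let $c\in[p_1,z]$ satisfy $d(p_1,c)=8\Delta$. Some point $c'$ of another side is within $\Delta$ of $c$, and $d(m,c')\ge4\Delta$. It is not on $[x,m]$, because $d(x,c)\ge d(x,m)+5\Delta$. If it were on $[m,y]$, then
$$d(y,z)\le d(y,c')+\Delta+d(c,z)\le d(y,m)+d(m,z)-8\Delta .$$
But $p_2\in[y,z]$ gives $d(y,z)\ge d(y,m)+d(m,z)-6\Delta$. Hence $c'\in[y,z]$. The path $p_1,c,c',p_2$ avoids the ball and has length at most $8\Delta+\Delta+15\Delta$. ∎

**Lemma 2.2.** *Let $1<\kappa<2$ and $0<\eta\le 1/2$. If $X$ has a triangle of width $\Delta>0$, it has a loop $\gamma$ of length $L$, with $c_\kappa\Delta\le L\le C_\kappa\Delta$, that has the following property. If two points at distance $d$ divide $\gamma$ into arcs of lengths $\ell$ and $L-\ell$, then*
$$(\ell+d)^\kappa+(L-\ell+d)^\kappa\ \ge\ (1-\eta)L^\kappa. \tag{2.1}$$
*The positive constants $c_\kappa,C_\kappa$ depend only on $\kappa$. In a graph, $\gamma$ may be taken to be a closed walk.*

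*Proof.* With $a,m$ from Lemma 2.1, put $f(x)=\max\{0,\Delta-d(x,m)\}$ and $g(x)=d(x,a)$. For a loop $\gamma$ of length $L$, parametrized by arc length, define
$$I(\gamma)=\int_0^L f(\gamma(t))\,(g\circ\gamma)'(t)\,dt .$$
Both functions are 1-Lipschitz, and subtracting a constant from $f$ leaves $I$ unchanged. Therefore
$$|I(\gamma)|\le\min\{\Delta L,\ L^2/4\}. \tag{2.2}$$
The loop of Lemma 2.1 has $I=\Delta^2$. So $\alpha=\sup_\gamma|I(\gamma)|/L^\kappa$ is finite and at least $30^{-\kappa}\Delta^{2-\kappa}$.

Choose $\gamma$ with $|I(\gamma)|\ge(1-\eta)\alpha L^\kappa$. The two bounds in (2.2) give
$$(L/\Delta)^{\kappa-1}\le2\cdot30^\kappa,\qquad (L/\Delta)^{2-\kappa}\ge2\cdot30^{-\kappa}.$$
A geodesic between the two given points splits $\gamma$ into loops of lengths $\ell+d$ and $L-\ell+d$, whose integrals add up to $I(\gamma)$. Bounding each integral by the definition of $\alpha$ yields (2.1).

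In a graph, cancelling backtracks shortens a loop and preserves $I$, so closed walks approach the supremum. ∎

**Theorem 2.3.** *For $n\ge5$ and $\varepsilon>0$ there is $c=c(n,\varepsilon)>0$ with the following property. If a network has a triangle of width $\Delta>0$, then it contains points $x_i$, $i\in\mathbb Z_n$, such that for some $s\ge c\Delta$:*

*(a) $d(x_i,x_{i+1})\le s$ for all $i$;*

*(b) if $i$ and $j$ have cyclic distance at least $k\ge1$, then*
$$d(x_i,x_j)\ \ge\ \Big(\frac{k(n-k)}{n+k}-\varepsilon\Big)s .$$

*Proof.* Take $n$ equally spaced points on the loop of Lemma 2.2, and use $s=L/n$ as the unit of length. Then (a) holds.

For $\kappa=2$ and $\eta=0$, inequality (2.1) would read $d(d+n)\ge\ell(n-\ell)$. If $k\le\ell\le n/2$, this fails for every $0\le d<k(n-k)/(n+k)$, since then $d(d+n)\le d(k+n)<k(n-k)$.

The left side of (2.1) is increasing in $d$ and continuous in $\kappa$, and there are finitely many pairs $(k,\ell)$. Hence (b) holds once $2-\kappa$ and $\eta$ are small enough in terms of $n$ and $\varepsilon$. ∎

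The balls of radius $s/2$ about these points form a ring in which neighbors meet. Non-neighbors stay disjoint after the radii are multiplied by any factor below $2-8/(n+2)-\varepsilon$. Thus the rigid circuit property used in [2] fails, with nearly the largest possible margin, in every network that is not a tree.

## 3. The General Location Model

Let $D$ and $S$ be finite sets of demand and supply points, with weights $w_q>0$ for $q\in D$. Let $R_p$ be the least possible maximum weighted distance from a demand point to the nearest of $p$ centers in $S$. For $r\ge0$ put
$$N(q)=\{s\in S:\ w_q\,d(q,s)\le r\}.$$
Let $b_p$ be the least $r$ for which all the sets $N(q)$ are nonempty and no $p+1$ of them are pairwise disjoint.

Clearly $b_p\le R_p$. Also $R_p\le3b_p$: choose disjoint sets $N(q)$ greedily in order of decreasing weight, and open one center in each.

Write $(y|z)_x=\frac12\big(d(x,y)+d(x,z)-d(y,z)\big)$ and $\delta=\delta(X)$. We use the following standard fact [9, Chapter 2].

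**(T)** *Points of $[x,y]$ and $[x,z]$ at a common distance $t\le(y|z)_x$ from $x$ are within $4\delta$ of each other.*

**Algorithm.** Fix $o\in D$ and a value $r$ for which every $N(q)$ is nonempty. Put $h(q)=\min_{s\in N(q)}(q|s)_o$. Repeat the following until all demand points are served.

1. Mark an unserved point $q$ with largest $h(q)$.
2. Let $E$ consist of the unserved points $q'$ for which $N(q')$ meets $N(q)$.
3. Open a center $s\in S$ minimizing $\max_{q'\in E}\,\big(d(q',s)-r/w_{q'}\big)$, and declare $E$ served.

**Theorem 3.1.** *In a hyperbolic network one can find, in polynomial time from the distances on $D\cup S$, at most $p$ centers in $S$ that serve each $q\in D$ within distance $b_p/w_q+24\delta$. In particular, $R_p=b_p$ on a tree.*

*Proof.* The marked points have disjoint sets $N(q)$. So at $r=b_p$ at most $p$ centers are opened, and it suffices to try the values $r=w_qd(q,s)$ in increasing order. We must show that the minimum in step 3 is at most $24\delta$.

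Let $c\in[o,q]$ be at distance $h=h(q)$ from $o$. Take $q'\in E$ and $s\in N(q)\cap N(q')$. Since $(q|s)_o\ge h$, the point $c_1\in[o,s]$ at distance $h$ from $o$ is within $4\delta$ of $c$.

If $(q'|s)_o\le h$, then (T) at the corner $s$ puts $c_1$ within $4\delta$ of $[q',s]$. Otherwise $c_1$ is within $4\delta$ of the point $c_2\in[o,q']$ at distance $h$ from $o$. As $h(q')\le h$, some $s'\in N(q')$ has $(q'|s')_o\le h$. Then (T) at the corner $q'$ puts $c_2$ within $4\delta$ of $[q',s']$.

In either case $c$ is within $12\delta$ of a geodesic from $q'$ to a point $s'\in N(q')$. If $s^*$ is a point of $S$ nearest to $c$, then
$$d(q',s^*)\le d(q',c)+d(c,s')\le r/w_{q'}+24\delta .$$
The point $s^*$ does not depend on $q'$. ∎

The converse needs no weights.

**Theorem 3.2.** *Let $p\ge2$ and $\beta<3-18/(4p+5)$. There is $c=c(p,\beta)>0$ such that every network with a triangle of width $\Delta>0$ contains an instance with unit weights and $|D|=|S|=2p+1$ for which $R_p\ge\beta b_p$ and $b_p\ge c\Delta$.*

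*Proof.* Apply Theorem 2.3 with $n=4p+2$ and small $\varepsilon$. Make the points alternately demand and supply points.

Among any $p+1$ demand points, two are neighbors of a common supply point. So $b_p\le s$, and (b) with $k=1$ gives $b_p\ge s/2$.

Any $p$ supply points have at most $2p$ neighbors. Hence some demand point has cyclic distance at least 3 from all of them. Now (b) with $k=3$ gives $R_p\ge(3-18/(n+3)-\varepsilon)s$. ∎

Thus the supremum of $R_p/b_p$, over all $p$ and all instances in $X$ with $b_p>0$, is 1 if $X$ is a tree and 3 otherwise.

## 4. The Special Case of Unrestricted Centers

We now allow centers anywhere in $X$ and use unit weights. The next result is essentially that of Chepoi and Estellon [4]. We include the proof because we need an algorithm that reads only the distances on $D$.

**Theorem 4.1.** *In a hyperbolic network one can compute, in polynomial time from the distances on $D$, a number $r$ and $p+1$ points of $D$ at mutual distance at least $2r$, such that*
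$$r\le d_{p+1}/2\le r_p\le r+4\delta .$$

*Proof.* Fix $o\in D$. Given $r$, repeatedly mark a remaining point $q$ farthest from $o$, and delete all points within $2r$ of it.

The deleted points $q'$ lie in one ball of radius $r+4\delta$. If $d(o,q)\le r$, use the center $o$. Otherwise use the point $c\in[q,o]$ with $d(q,c)=r$. By (T), $c$ is within $4\delta$ either of the point of $[q,q']$ at distance $r$ from $q$, or of the point of $[o,q']$ at distance $d(o,q)-r$ from $o$. In both cases that point is within $r$ of $q'$.

Among the half-distances on $D$, including 0, take the least $r$ at which at most $p$ points are marked. Then $r_p\le r+4\delta$. At the preceding value at least $p+1$ points were marked, and their mutual distances are at least $2r$. ∎

**Theorem 4.2.** *Let $p\ge2$ and $\beta<2-8/(2p+3)$. There is $c=c(p,\beta)>0$ such that every network with a triangle of width $\Delta>0$ contains a set $D$ of $2p+1$ points with*
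$$2r_p(D)\ge\beta\,d_{p+1}(D),\qquad d_{p+1}(D)\ge c\Delta .$$

*Proof.* Let $D$ be the polygon of Theorem 2.3, with $n=2p+1$ and small $\varepsilon$. Any $p+1$ of its points include two neighbors, so $d_{p+1}\le s$. Part (b) with $k=1$ gives $d_{p+1}\ge s/2$.

In a cover by $p$ balls, some ball contains three points, and two of these are not neighbors. Part (b) with $k=2$ gives $2r_p\ge(2-8/(n+2)-\varepsilon)s$. ∎

**Corollary 4.3.** *Let $X$ be any network, and let $0<\varepsilon\le1$ and $A\ge0$.*

*(a) If $2r_p\le(2-\varepsilon)d_{p+1}$ for all $p$ and $D$, then $X$ is a tree, and so $2r_p=d_{p+1}$ always.*

*(b) If $2r_p\le(2-\varepsilon)d_{p+1}+A$ for all $p$ and $D$, then $\delta(X)\le C(\varepsilon)A$.*

*(c) For an absolute constant $c>0$,*
$$c\,\delta(X)\ \le\ \sup_{p,D}\,(2r_p-d_{p+1})\ \le\ 8\,\delta(X).$$
*The lower bound already holds with $p=3$ and $|D|=7$.*

*Proof.* For (b), use Theorem 4.2 with $\beta=2-\varepsilon/2$ and $p=\lceil8/\varepsilon\rceil$. Every width $\Delta$ then satisfies $c(p,\beta)\Delta\,\varepsilon/2\le A$. Part (a) is the case $A=0$, together with Theorem 4.1. For (c), use $p=3$ and $\beta=1.1$, and again Theorem 4.1. ∎

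## 5. Complexity and Computational Efficiency

Failure of duality does not by itself imply hardness. Cycles have unbounded $\delta$, yet the problem on a given cycle is easy. We exclude such unfilled holes.

A family $\mathcal X$ of connected graphs with unit edges, finite or infinite, has *polynomial filling* if there is a constant $M$ with the following property. Each closed walk of length $\ell\ge3$ in a member $X$ is the boundary of a triangulated disc with at most $M\ell^M$ triangles. The vertices of the disc are mapped to vertices of $X$, with adjacent ones at distance at most $M$.

Examples are the Cayley graph of a finitely presented group with polynomial Dehn function, and any family of weakly modular graphs, such as median, Helly or bridged graphs [1].

An instance consists of $p$ and the distance matrix of a finite vertex set $D$ in some $X\in\mathcal X$.

**Theorem 5.1.** *Let $\mathcal X$ have polynomial filling, and put $\delta^*=\sup_{X\in\mathcal X}\delta(X)$.*

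*(a) If $\delta^*<\infty$, a number in $[r_p,\ r_p+4\delta^*]$ can be computed in polynomial time.*

*(b) If $\delta^*=\infty$, then for no $\beta<5/4$ and no constant $A$ can a number in $[r_p,\ \beta r_p+A]$ be computed in polynomial time, unless NP ⊆ P/poly.*

Part (a) is Theorem 4.1. For part (b) we use three published results.

**(F1) Local-to-global theorem** (Gromov [11]; see [5, Appendix A]). There is an absolute constant $C_0$ with the following property. Suppose the fundamental group of a geodesic space $X$ is normally generated by loops of length at most $\sigma$, and every triangle of diameter at most $C_0\sigma$ has width at most $\sigma$. Then $\delta(X)\le C_0\sigma$.

**(F2)** (Korhonen [15]) For fixed maximum degree there is a constant $C$ such that treewidth at least $Ck^{10}$ forces the $k\times k$ grid as an induced minor.

**(F3)** Vertex cover is NP-hard in planar graphs [8]. A planar graph on $N$ vertices has a visibility drawing on an $O(N)\times O(N)$ grid, computable in polynomial time [17]. In it, vertices are disjoint horizontal segments, and each edge is a vertical segment that meets only the segments of its two ends.

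We first show how to straighten a path while moving it only slightly.

**Lemma 5.2.** *Let $Z$ be a connected subgraph of $X$ with at most $\Lambda$ edges. Let $U,V$ be disjoint vertex sets that both meet $Z$, and let $0<\lambda\le1$. There is a path $P$ from $U$ to $V$, of length at most $\Lambda$, such that:*

*(a) $P$ lies within distance $1+\lambda^{-1}\ln\Lambda$ of $Z$;*

*(b) points of $P$ at distance $d\le1/(4\lambda)$ bound an arc of $P$ of length at most $d+2\lambda d^2$;*

*(c) a point of $P$ at distance $d\le1/(4\lambda)$ from $U$ is within arc length $d+2\lambda d^2$ of the end of $P$ in $U$, and likewise for $V$.*

*Proof.* Choose $P$ to minimize $\int_P e^{\lambda d(x,Z)}$. A path inside $Z$ costs at most $\Lambda$. Only finitely many costs below $\Lambda$ are possible, so the minimum is attained. Every edge of $P$ costs between 1 and $\Lambda$, which gives the length bound and (a).

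Let $x\in P$ and $w=e^{\lambda d(x,Z)}$. An arc of length $\ell$ starting at $x$ costs at least $w(1-e^{-\lambda\ell})/\lambda$. A geodesic of length $d$ starting at $x$ costs at most $w(e^{\lambda d}-1)/\lambda$. In (b) and (c) the geodesic could replace the arc, so
$$\lambda\ell\le-\ln(2-e^{\lambda d})\le\lambda d+2(\lambda d)^2 .\qquad∎$$

In the rest of this section $\sigma$ is large, and implicit constants depend only on $M$.

**Lemma 5.3.** *If $X\in\mathcal X$ and $\delta(X)>C_0\sigma$, then $X$ contains a $k\times k$ array of connected subgraphs, called cells, with $k\ge\sigma^{1/100}$. Each cell has $\sigma^{O(1)}$ edges. Cells that are horizontal or vertical neighbors intersect. Any other two cells are at distance at least $\sqrt\sigma/300$.*

*Proof.* *Crossing subgraphs.* Loops of length at most $3M$ normally generate the fundamental group of $X$. So by (F1) some triangle has width between $\sigma$ and $C_0\sigma$. Lemma 2.2, with $\kappa=3/2$ and $\eta=1/10$, gives a closed walk of length $L=\Theta(\sigma)$.

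Divide the walk into four equal arcs $P_1,\dots,P_4$. Opposite arcs are at distance at least $L/20$, because $0.3^{3/2}+0.8^{3/2}<0.9$.

Fill the walk with a disc of $\sigma^{O(1)}$ triangles. Extend $f=d(\cdot,P_1)$ and $g=d(\cdot,P_2)$ linearly from the vertices of the disc to its triangles. For generic $x,y\in(2,L/20-2)$, the level set $f=x$ contains an arc joining sides 2 and 4. The level set $g=y$ contains an arc joining sides 1 and 3. These two arcs meet.

Let $\Gamma$ be the $h\times h$ grid graph, with $h=\lfloor\sigma^{1/8}\rfloor$. Assign an $f$-level $x_v$ to each vertex $v$ of $\Gamma$, and a $g$-level $y_e$ to each edge $e$. Choose levels of the same function $\Omega(\sigma^{3/4})$ apart.

Take the triangles met by the arc at level $x_v$, and replace their sides by geodesics of $X$. This gives a connected subgraph $H_v$ on which $|f-x_v|\le2M$. Define $V_e$ in the same way from $g$ and $y_e$. These subgraphs have $\sigma^{O(1)}$ edges, and $H_v$ and $V_e$ share a vertex $t_{ve}$.

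*Straightening.* Put $r=\lceil\sqrt\sigma\rceil$ and apply Lemma 5.2 with $\lambda=1/(1000r)$. For each $v$, connect the points $t_{ve}$ with $e\ni v$ by at most three paths, using $Z=H_v$. For each $e=uv$, connect $t_{ue}$ to $t_{ve}$ by one path, using $Z=V_e$.

Each path stays within $O(r\log\sigma)=o(\sigma^{3/4})$ of its subgraph. Hence a ball of radius $5r$ meets the paths of at most one vertex and one edge of $\Gamma$, so it meets at most four paths.

On each path choose vertices, called *nodes*, that include its ends and are spaced between $r/2$ and $r$ along it. By Lemma 5.2(b), a ball of radius $5r$ contains fewer than 100 nodes.

*An intersection graph.* Give the nodes radii $\rho_z\in[r,2r]$, one at a time, so that
$$d(z,z')-\rho_z-\rho_{z'}\notin(0,\ r/200]\qquad\text{for all distinct nodes } z,z'.$$
This is possible because fewer than 100 intervals of length $r/200$ are forbidden at each step. Let $Q$ be the intersection graph of the resulting closed balls. Its degrees are less than 100, and nonadjacent balls are more than $r/200$ apart.

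For $v\in\Gamma$, take the nodes on the paths of $v$ and of its incident edges. They form a connected set in $Q$. The sets of adjacent vertices intersect, and each node lies in at most two sets. So a tree decomposition of $Q$ yields one of $\Gamma$ with bags at most twice as large. Hence $Q$ has treewidth at least $h/2-1$. By (F2) it has an induced $k\times k$ grid minor with $k\ge\sigma^{1/100}$.

Realize each edge $zz'$ of $Q$ by a geodesic. Cut it at a vertex into two parts, lying within distance 1 of the balls of $z$ and $z'$ respectively, and assign these parts to $z$ and $z'$. A cell is the union of the parts assigned to the nodes of one branch set of the minor. The stated properties follow. ∎

Next we draw a planar graph $G$, with $N$ vertices and none isolated, in this array. Take $\sigma$ to be a sufficiently large fixed power of $N$, and choose $X\in\mathcal X$ with $\delta(X)>C_0\sigma$.

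Enlarge the drawing of (F3) and shift its edges into distinct columns. Vertices become row intervals and edges become column intervals, in an array of side $O(N^2)$. We may arrange the following.

- Two row intervals, or two column intervals, have no equal or neighboring cells.
- A column interval ends in inner cells of the row intervals of its two ends.
- It has no cell in or next to any other row interval.

Apply Lemma 5.2 with $\lambda=\sigma^{-1/3}$, so that paths move by at most $R=O(\sigma^{1/3}\log\sigma)=o(\sqrt\sigma)$.

For a row interval, let $Z$ be the union of its cells, and join a vertex of the first cell to a vertex of the last. Call the resulting path a *bar*. It comes within $R$ of every cell of the interval, because the cells before that cell are far from those after it.

For a column interval, let $U$ and $V$ be its two bars. Let $Z$ consist of its cells, together with geodesics of length at most $R$ from its end cells to those bars. Call the resulting path a *stem*, and its ends *feet*. A stem lies within $2R$ of its cells.

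From now on we measure length in units of $\sigma^{1/4}$, and $o(1)$ refers to $N\to\infty$.

**Lemma 5.4.** *(a) Two bars, two stems, or a stem and a bar on which it does not end, are at distance $\Omega(\sigma^{1/4})$. In particular, the length of each stem and the distance between any two feet tend to infinity.*

*(b) Two points of one bar or stem, at arc distance $u$, are at distance at least $\min\{u,20\}-o(1)$.*

*(c) Let $x$ lie on a stem at arc distance $t$ from a foot. Let $y$ lie on the bar of that foot, at arc distance $u$ from it. Then*
$$d(x,y)\ \ge\ \min\{10,\ \max\{t,\ u-t\}\}-o(1).$$

*Proof.* Part (a) follows from Lemma 5.3, since $R=o(\sqrt\sigma)$. At distances of $O(1)$ units, the error $2\lambda d^2$ in Lemma 5.2 is $o(1)$ units. This gives (b), and also $d(x,y)\ge\min\{t,10\}-o(1)$. If $t\le10$, part (b) and the triangle inequality through the foot give $d(x,y)\ge\min\{u,20\}-t-o(1)$. ∎

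**Proof of Theorem 5.1(b).** Trim each bar to the part between its extreme feet. Form a graph $G'$ by dividing each piece between consecutive feet into an even number of edges, and each stem into an odd number of at least three edges. Then $G'$ has no triangles. Its vertex cover number is
$$\tau(G')=\tau(G)+K, \tag{5.1}$$
where $K$ is the sum of $\lfloor j/2\rfloor$ over all bars and stems, $j$ being the number of edges on each.

To see this, note that a bar with $2i$ edges has a unique cover of size $i$, which contains no foot. It has a cover of size $i+1$ containing all its feet. A stem with $2i+1$ edges needs $i$ inner vertices if one of its feet is chosen, and $i+1$ otherwise. In the latter case we may exchange the extra vertex for the larger cover of a bar.

Place one demand point on each edge of $G'$, as follows.

- On a bar, the vertices of $G'$ are spaced $2-o(1)$ apart, and the demand points are the midpoints of the edges.
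- On a stem, the first and last demand points are at arc distance $1/2$ from the feet, and demand points are spaced $2-o(1)$ apart. The inner vertices of $G'$ are midway between them.

The pieces are long by Lemma 5.4(a), so these spacings are compatible with the required parities. Rounding to vertices of $X$ changes distances by $o(1)$.

Each demand point is within $1+o(1)$ of both ends of its edge. Hence $\tau(G')\le p$ implies $r_p\le1+o(1)$.

Demand points on disjoint edges of $G'$ are at distance at least $5/2-o(1)$. By Lemma 5.4(a) and (b), only a stem and one of its bars need checking. There, either $t\ge5/2-o(1)$, or $t=1/2$ and $u\ge3-o(1)$. Lemma 5.4(c) covers both cases.

So the demand points in a ball of radius less than $5/4-o(1)$ lie on pairwise intersecting edges. As $G'$ has no triangles, these edges share a vertex. Hence $\tau(G')>p$ implies $r_p\ge5/4-o(1)$.

The unit of length tends to infinity, so it absorbs the constant $A$. An algorithm with $\beta<5/4$ would therefore decide whether $\tau(G')\le p$. By (5.1) it would solve planar vertex cover for large $N$.

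Finally, the array depends only on $N$. It has polynomially many row intervals, and polynomially many choices of two row intervals with a column between them. So all possible bars and stems can be fixed in advance. Their vertex lists and mutual distances form an advice string of polynomial length, from which the instance for $G$ is computed in polynomial time. ∎

**Corollary 5.5.** *Assume NP ⊄ P/poly. A finitely presented group with polynomial Dehn function is hyperbolic if and only if $r_p$ can be estimated within an additive constant, in polynomial time, from the distance matrix of a finite subset of its Cayley graph.*

## 6. Locating "Mutually Obnoxious" Facilities

The dual problem of [2] asks for $p\ge2$ points of $D$ that are as far apart as possible. It has the same boundary.

**Theorem 6.1.** *Let $\mathcal X$ have polynomial filling, with instances given as in Section 5.*

*(a) If $\delta^*<\infty$, one can find $p$ points with separation at least $d_p-8\delta^*$ in polynomial time.*

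*(b) If $\delta^*=\infty$, then for no $\beta<4/3$ and no constant $A$ can a number in $[d_p/\beta-A,\ d_p]$ be computed in polynomial time, unless NP ⊆ P/poly.*

*Proof.* Part (a) is Theorem 4.1 with $p-1$ in place of $p$.

For (b), use the same bars and stems, and a graph $G'$ with the same parities. This time $D$ is the vertex set of $G'$. Represent the vertex at each foot by the point of the stem with $t=1/3$. Put its neighbors on the bar at arc distance $u=2/3$ from the foot. Space all other consecutive vertices $1-o(1)$ apart.

Adjacent vertices are then within $1+o(1)$ of each other. Nonadjacent vertices are at distance at least $4/3-o(1)$, by Lemma 5.4:

- the two bar neighbors of a foot have arc distance $4/3$;
- other nonadjacent vertices on one bar or stem have arc distance at least $2-o(1)$;
- a nonadjacent pair on a stem and one of its bars has either $t\ge4/3-o(1)$, or $t=1/3$ and $u\ge5/3-o(1)$.

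So $d_p\ge4/3-o(1)$ if $G'$ has an independent set of size $p$, and $d_p\le1+o(1)$ otherwise. By (5.1), deciding between these cases solves planar vertex cover. The advice is the same as before. ∎

The ratios 2 and 3 in Sections 3 and 4 are exact. We do not know whether the order $1/p$ of the approach to them is best possible, or whether the factors $5/4$ and $4/3$ can be raised. We also do not know whether Corollary 5.5 holds for all finitely presented groups.
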